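# Volume Is the Only Obstruction to Certified Robustness in Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how robust a Variational Autoencoder (VAE) can be certified to be, for every bounded data distribution and every latent dimension. Existing theory bounds the margin of a given model, but does not say which margins are compatible with accurate reconstruction. We show that a single packing exponent of the data, $\dim_{r,M}$, decides this. A VAE whose Lipschitz certificate guarantees error $r$ under attacks of size $M$ needs $\dim_{r,M}$ latents. Conversely, $(1+\varepsilon)\dim_{r,M}$ latents suffice for all but an exponentially small fraction of the data. Both statements hold after rescaling $r$ and $M$ by constants that are independent of the data and of all dimensions. We also certify every datapoint, with a nearly ideal margin, using a number of latents linear in the exponent. The constructions rest on a new embedding theorem for Euclidean sets of polynomial growth.

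## 1 Introduction

Small changes to the input of a VAE (Kingma and Welling, 2014; Rezende et al., 2014) can produce large changes in its reconstruction (Tabacof et al., 2016; Kos et al., 2018). Camuto et al. (2021) gave the first theoretical account of this, defining $r$-robustness and bounding the associated margin through the variance and Jacobian of the encoder. Barrett et al. (2022) then obtained margins that can be fixed before training, by imposing Lipschitz constraints.

These results leave open when a certifiably robust VAE *exists*. A Lipschitz constraint makes reconstructions stable, but it may also make them wrong. Given the data and the size of the bottleneck, how large a margin can be certified for a model that still reconstructs its input? Does encoder noise, or a learned variance, raise this limit?

There is one evident obstruction. Datapoints that must be told apart need disjoint balls in the latent space, with radii proportional to the margin. A Lipschitz encoder keeps nearby datapoints close together, so these balls must fit into a limited volume. This restricts every subset of the data, at every scale.

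We prove that there is no other obstruction. The volume argument gives the required latent dimension up to a factor $1+\varepsilon$, at the cost of constant factors in the margin and the reconstruction error. These constants do not grow with the ambient, intrinsic or latent dimension, and the data need no manifold structure.

Our contributions are a lower bound for all VAEs with diagonal Gaussian encoders (Theorem 1), a matching construction (Theorem 2), a construction that covers every datapoint (Theorem 3), and the embedding theorem behind both constructions (Theorem 4).

## 2 Background

### 2.1 Variational Autoencoders

A VAE with $k$ latents encodes $x\in\mathbb R^d$ as $z=\mu(x)+\sigma(x)\circ\eta$, where $\eta\sim\mathcal N(0,I_k)$, and outputs $g(z)\in\mathbb R^d$. We allow any measurable decoder $g$. We assume that $\mu$ and $\sigma$ come with Lipschitz bounds $L_\mu$ and $L_\sigma$, not both zero. The variance is *fixed* if $L_\sigma=0$. A latent is *active* if its mean or variance depends on $x$.

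Norms are Euclidean, and $B(x,t)$ is a closed ball. A set is *$r$-separated* if its pairwise distances exceed $r$. Data sets $K$ are nonempty, bounded and Borel.

### 2.2 Certificates for VAEs

Camuto et al. (2021) define $R^r_{\mathcal X}(x)$ as the largest radius within which every perturbed input is, with probability above $1/2$, reconstructed within $r$ of $g(\mu(x))$. Following J. Cohen et al. (2019), they bound it using the Neyman–Pearson lemma.

A constant decoder has infinite margin in this sense, so we measure errors from $x$ itself. For fixed variance, their argument then certifies the margin

$$
\frac{\min_i\sigma_i}{L_\mu}\,\Phi^{-1}\Big(\mathbb P\big(\|g(z)-x\|\le r\big)\Big),\tag{1}
$$

where $\Phi$ is the standard normal distribution function. Here $L_\mu$ replaces their Jacobian norm, which removes the need for a first-order approximation.

### 2.3 Lipschitz Dimension Reduction

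A. Cohen et al. (2022) construct Lipschitz autoencoders whose latent dimension is proportional to the metric entropy of the whole data set. For $D$-dimensional data at resolution $r$, this is of order $D\log(1/r)$.

For Euclidean sets of doubling dimension $\lambda$, Gottlieb and Krauthgamer (2015) and Bartal et al. (2011) give nearly isometric snowflake embeddings in dimensions $\tilde O(\lambda^2)$ and $O(\lambda\log\lambda)$. Naor and Neiman (2012) reach $O(\lambda)$, with distortion that grows with $\lambda$.

The volume argument does not involve $\lambda$, however. It involves the growth exponent $\gamma$, which can be far smaller. For graphs of growth exponent $\gamma$, Krauthgamer and Lee (2007) proved that injective contractions into the $\ell_\infty$ grid need dimension $\Theta(\gamma\log\gamma)$ in the worst case. Bernshteyn and Yu (2023) reach $O(\gamma)$ at large distances, with constants that depend on the graph. We need dimension $O(\gamma)$ with constants that are independent of $\gamma$.

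## 3 Optimal Robustness of VAEs

### 3.1 Certified Margins

**Definition 3.1.** A VAE *certifies margin $M$ at $x$, at tolerance $r$*, if

$$
\mathbb P\big(\|g(m+s\circ\eta)-x\|\le r\big)>\tfrac12
$$

for all $m\in\mathbb R^k$ and $s\in(0,\infty)^k$ such that $\|m-\mu(x)\|\le L_\mu t$ and $\|s-\sigma(x)\|\le L_\sigma t$ for some $t<M$.

This is everything that can be deduced from the decoder, the encoding of $x$ and the two Lipschitz bounds. A limit on this margin therefore applies to (1), and to any sharper certificate based on the same information. If in addition $\|g(\mu(x))-x\|\le r'$, then $R^{r+r'}_{\mathcal X}(x)\ge M$.

### 3.2 A Packing Exponent for Data

**Definition 3.2.** For $r,M>0$, let

$$
\dim_{r,M}(K)=\sup_{S}\frac{\log|S|}{\log\big(2+\operatorname{diam}(S)/M\big)},
$$

where $S$ ranges over the nonempty $r$-separated subsets of $K$.

The numerator is the information needed to identify a point of $S$. The denominator is roughly what one latent can carry about $S$ at margin $M$.

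**Theorem 1.** *Suppose that a VAE with $k$ active latents certifies margin $M$ at tolerance $r$ at every point of $K$. Then*

$$
k\ge\dim_{2r,\,M/1000}(K).
$$

*If the variance is fixed, then $k\ge \dim_{2r,M}(K)$.*

See Appendix A for the proof. A learned variance doubles the number of encoder outputs, but it gains at most a constant factor in this bound on the margin.

### 3.3 Characterizing the Optimal Margin

Our main result is that Theorem 1 is sharp for every data distribution.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $P$ be a probability measure on $K\subset\mathbb R^d$, let $0<M\le r$, and let $k\ge1$ be an integer with*

$$
k\ge(1+\varepsilon)\dim_{r,M}(K).
$$

*Then some VAE with $k$ latents, fixed variance and a smooth decoder certifies margin $M/C_\varepsilon$ at tolerance $C_\varepsilon r$ on a set of probability at least $1-\varepsilon^k$. On this set the margin is already certified by (1), and $\|g(\mu(x))-x\|\le C_\varepsilon r$.*

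The proof is in Appendix B. To combine the two theorems, fix a distribution $P$ with bounded support and $\delta\in(0,1)$. Let $k^*(r,M,\delta)$ be the least latent dimension for which margin $M$ can be certified at tolerance $r$ with probability at least $1-\delta$. Put $\dim^\delta_{r,M}=\inf\{\dim_{r,M}(K):P(K)\ge1-\delta\}$. Then, for $M\le r$,

$$
k^*(r,M,\delta)\ge\dim^\delta_{2r,\,M/1000},
\qquad
k^*\big(C_\varepsilon r,\,M/C_\varepsilon,\,\delta+\varepsilon\big)\le(1+\varepsilon)\dim^\delta_{r,M}+1 .\tag{2}
$$

The exceptional set in Theorem 2 cannot be removed. For the unit ball of $\mathbb R^D$, the exponent $\dim_{r,M}$ tends to zero with $M$. Yet by the Borsuk–Ulam theorem, every fixed-variance encoder with $k<D$ identifies two antipodal points.

### 3.4 Certifying Every Datapoint

When the margin is comparable to the tolerance, a constant factor in the latent dimension removes the exceptions.

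**Theorem 3.** *For every $\varepsilon\in(0,1/10]$ there is a constant $C_\varepsilon$ such that, for all $K$ and $r>0$, some VAE with fixed variance, a smooth decoder and*

$$
k\le C_\varepsilon\big(1+\dim_{\varepsilon r,\varepsilon r}(K)\big)
$$

*latents certifies margin $(1-5\varepsilon)r$ at tolerance $r$ at every $x\in K$. The margin is certified by (1), and $\|g(\mu(x))-x\|\le4\varepsilon r$ on $K$.*

This is also proved in Appendix B. The margin is nearly the best possible. If $K$ is connected and has diameter above $2r$, then no margin above $r$ can be certified on all of $K$, whatever the latent dimension. Otherwise the midpoint of two datapoints slightly more than $2r$ apart would have to decode to both.

Both constructions use the following geometric result.

**Theorem 4.** *For every $\kappa\in(0,1/2]$ there is a constant $C_\kappa$ with the following property. Let $\gamma\ge1$, and let $S\subset\mathbb R^d$ be finite and $1$-separated, with $|S\cap B(x,t)|\le(2t)^\gamma$ for all $x\in S$ and $t\ge1$. Then there is a $1$-Lipschitz map $f:\mathbb R^d\to\mathbb R^N$, with $N\le C_\kappa\gamma$, such that*

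$$
\|f(x)-f(y)\|\ge(1-\kappa)\|x-y\|^{1-\kappa}\qquad(x,y\in S).
$$

The proof occupies Appendices C and D. The usual way to localize a random projection is to cut the data into independent pieces. These pieces have diameter polynomial in $\gamma$, which costs a factor $\log\gamma$ in dimension. We instead start from one projection and repair it where it fails, from large scales down to small ones. A potential function ensures that the losses from successive repairs are summable.

## 4 Consequences for VAEs

**The bottleneck has a threshold.** For data with a well-defined dimension, such as a compact manifold with its uniform measure, (2) gives the exact order of the optimal margin.

**Corollary 1.** *Let $P$ have compact support $X$. Suppose that $P(B(x,t))\asymp t^D$ for $x\in X$ and $0<t\le1$, where $D>0$. Fix $k\ge1$ and $\delta\in(0,1)$. Let $M^*(r)$ be the supremum of the margins that $k$ latents can certify at tolerance $r$ with probability at least $1-\delta$. As $r\to0$,*

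$$
M^*(r)=\Theta(r)\quad\text{if }k>D,\qquad\qquad M^*(r)=r^{D/k+o(1)}\quad\text{if }k\le D.
$$

The proof is at the end of Appendix B.

**Noise does not raise the limit.** Theorem 1 allows any noise level. The decoders in Theorems 2 and 3 are accurate on a whole latent ball, so their guarantees persist when the noise is switched off. Up to the factors in (2), deterministic autoencoders therefore match the best certified VAEs.

**Collapsed latents lower the limit.** Camuto et al. (2021) observe that margins grow with $\beta$ in a $\beta$-VAE. Theorem 1 holds for every training objective and counts only active latents. In the setting of Corollary 1, an objective that leaves $k<D$ active latents restricts the certified margin to $O(r^{D/k})$.

## 5 Conclusion

One packing exponent characterizes the trade-off between reconstruction error, certified margin and latent dimension, for arbitrary bounded data. The leading constant in the latent dimension is sharp, and the other constants are independent of dimension.

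The lower bound concerns certificates based on global Lipschitz bounds, and the true margin of a model can exceed such a certificate. The upper bounds are existence results. They do not control network size or show that ELBO training finds an optimal model.

---

# Appendix

We repeatedly use Kirszbraun's theorem: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same Lipschitz constant.

## A The Lower Bound

**Proof of Theorem 1.** Rescale the latent space so that $\max(L_\mu,L_\sigma)=1$. Let $S\subset K$ be $2r$-separated, with $|S|\ge2$ and diameter $\rho$.

Write $z,\mu,\sigma$ for the active coordinates only. Let $A_x(z)$ be the probability, over the inactive coordinates, that the output lies within $r$ of $x$. Then $\sum_{x\in S}A_x\le1$. No distribution of $z$ can therefore give two of these functions mean above $1/2$, and in particular $k\ge1$. Applying this to the encoding of the midpoint of two datapoints shows that

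$$
\text{distinct points of }S\text{ are at least }2M\text{ apart.}\tag{3}
$$

*Fixed variance.* For the same reason, the open balls of radius $M$ around the points $\mu(x)$, $x\in S$, are disjoint. They lie in one ball of radius $\rho+M$, so $|S|\le(1+\rho/M)^k$.

*General variance.* Put $\nu=M/\sqrt{2k}$ and $b=\rho/\sqrt k$, so that $b\ge\nu$ by (3). Let $q_x$ be the Gaussian density with mean $\mu(x)$ and standard deviations $\tilde\sigma_i=(\sigma_i(x)^2+\nu^2)^{1/2}$. We claim that

$$
\int A_x\,q_x\ge\tfrac14 .\tag{4}
$$

If $L_\sigma=1$, this holds because $\|\tilde\sigma-\sigma(x)\|<M$. If $L_\mu=1$, write $q_x$ as a mixture of Gaussians with standard deviations $\sigma(x)$ and mean $\mu(x)+\nu\xi$, where $\xi$ is standard normal. Markov's inequality gives $\mathbb P(\|\nu\xi\|<M)\ge1/2$, and (4) follows.

Fix $x^0\in S$. Let $p=\prod_ip_i$, where $p_i$ is the Cauchy density with centre $\mu_i(x^0)$ and scale $w_i=\sigma_i(x^0)+b$. For $x\in S$, set

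$$
a_i=|\mu_i(x)-\mu_i(x^0)|+|\sigma_i(x)-\sigma_i(x^0)|.
$$

Then $\sum_ia_i\le2kb$, so $\prod_i(1+a_i/b)\le3^k$ by the AM–GM inequality.

Write $z_i=\mu_i(x)+\tilde\sigma_iu$. Since $\tilde\sigma_i\le w_i+a_i$ and $w_i\le\sigma_i(x)+a_i+b$,

$$
1+\frac{|z_i-\mu_i(x^0)|}{w_i}\le\Big(1+\frac{a_i}b\Big)(1+|u|),
\qquad
\frac{w_i}{\tilde\sigma_i}\le\frac{2b}{\nu}\Big(1+\frac{a_i}b\Big).
$$

The standard normal density $\varphi$ satisfies $(1+|u|)^2\varphi(u)\le1$. Hence the $i$th factor of $q_x/p$ is at most

$$
\frac{2\pi b}{\nu}\Big(1+\frac{a_i}{b}\Big)^3\le\frac{9\rho}{M}\Big(1+\frac{a_i}{b}\Big)^3 .
$$

It follows that $q_x\le(243\rho/M)^kp$. Summing (4) over $S$ gives $|S|\le4(243\rho/M)^k\le(1000\rho/M)^k$. ∎

## B Constructing Robust VAEs

**Lemma 1.** *Let $\mu$ be $1$-Lipschitz and set every $\sigma_i=s/\sqrt{2k}$. Suppose that $\|g(z)-x\|\le r$ whenever $\|z-\mu(x)\|\le M+s$. Then (1) is at least $M$.*

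**Proof.** Markov's inequality gives $\mathbb P(\|\sigma\circ\eta\|\le s)\ge1/2$. By Gaussian isoperimetry, $\mathbb P(\|\sigma\circ\eta\|\le s+M)\ge\Phi(M/\sigma_1)$. ∎

### B.1 Proof of Theorem 2

We embed the data, quantize most of the coordinates, and project at random. The last step, with a union bound taken separately for each datapoint, follows the approach of almost lossless analog compression (Wu and Verdú, 2010; Barański et al., 2020).

Rescale so that $r=1$. Put $\kappa=\varepsilon/10$ and $\ell=\log(e/M)\ge1$. Then $\dim_{1,M}(K)\le(1-5\kappa)k$. In this proof, $c$ and $C$ denote positive constants that depend only on $\varepsilon$.

**Step 1: embedding.** Let $S$ be a maximal $1$-separated subset of $K$. Let $\pi(x)$ be a nearest point of $S$, with ties broken in a fixed order, so that $\|x-\pi(x)\|\le1$ on $K$. For $t\ge1$,

$$
|S\cap B(x,t)|\le(4t/M)^k\le(2t)^{2k\ell}.
$$

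Let $f:\mathbb R^d\to\mathbb R^n$ be given by Theorem 4. Adding zero coordinates if necessary, we have $2k\ell\le n\le Ck\ell$.

The points of $S$ that $f$ maps into a given ball of radius $t\ge1$ form a set of diameter at most $(4t)^{1/(1-\kappa)}$. By Definition 3.2, their number is at most

$$
(12t/M)^{(1-5\kappa)k/(1-\kappa)}\le(12t/M)^{(1-4\kappa)k}.\tag{5}
$$

**Step 2: quantization.** For $\alpha\in(0,1/2)$, let $\mathcal Z=\{v\in\mathbb Z^n:\|v\|_1\le\alpha n\}$. Summing $\alpha^{\|v\|_1}$ over $\mathbb Z^n$ gives $|\mathcal Z|\le\alpha^{-\alpha n}\big(\frac{1+\alpha}{1-\alpha}\big)^n$. We can therefore choose $\alpha$, then $B\ge1$ and $c_1>0$, all depending only on $\varepsilon$, such that

$$
|\mathcal Z|\le e^{\kappa k\ell},\qquad\Big(\frac e{\alpha B}\Big)^{\alpha}\le\frac\varepsilon3,\qquad\Big(\frac{ec_1}\kappa\Big)^{\kappa}\le\frac\varepsilon3 .
$$

Put $w=B/\sqrt n$ and $\omega=c_1k/n$. For $j\in\mathbb Z$ and $u\in[0,1)$, define

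$$
q(j+u)=j+\max\{0,(u-1+\omega)/\omega\}.
$$

The function $q$ is $\omega^{-1}$-Lipschitz and satisfies $\lfloor a\rfloor\le q(a)\le a$. It equals $\lfloor a\rfloor$ outside ramps of length $\omega$.

Draw $\zeta$ uniformly from $[0,1)^n$, and define, coordinatewise,

$$
F(x)=w\,q\big(f(x)/w+\zeta\big),\qquad I(x)=\lfloor f(x)/w+\zeta\rfloor .
$$

Then $F$ is $\omega^{-1}$-Lipschitz. Both $\|F(x)-f(x)\|$ and $\|F(x)-wI(x)\|$ are at most $B$.

Call $x\in K$ *typical* if $F(x)-wI(x)$ has at most $\kappa k$ nonzero entries and $I(x)-I(\pi(x))\in\mathcal Z$. The number of nonzero entries is binomial with mean $c_1k$. The quantity $\|I(x)-I(\pi(x))\|_1$ is also a sum of independent Bernoulli variables, some of which may be constant. Its mean is $\|f(x)-f(\pi(x))\|_1/w\le n/B$.

For such a sum $X$ with mean at most $m\le a$, the Chernoff bound gives $\mathbb P(X\ge a)\le(em/a)^a$. Hence each $x$ is typical with probability at least $1-2(\varepsilon/3)^k$.

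Let $s\in(0,1]$, to be fixed below. The vectors of norm at most $B$ with at most $\kappa k$ nonzero entries have an $s$-cover $\mathcal V$ with

$$
|\mathcal V|\le\Big(\frac{en}{\kappa k}\Big)^{\kappa k}\Big(\frac{3B}s\Big)^{\kappa k}\le(C\ell s^{-\kappa})^k .
$$

For each $y\in S$, collect the points of $w(I(y)+\mathcal Z)+\mathcal V$ that lie within $B+2$ of $f(y)$. Call the union of these sets $\mathcal Y$. If $x$ is typical, then $F(x)$ is within $s$ of $\mathcal Y$. By (5), every ball of radius $t\ge1$ contains at most

$$
\big(C\ell\,s^{-\kappa}M^{3\kappa-1}t^{1-4\kappa}\big)^k\tag{6}
$$

points of $\mathcal Y$.

**Step 3: projection.** Let $\Pi$ be a uniformly random $k\times n$ matrix with orthonormal rows, independent of $\zeta$. Lemma 2.2 of Dasgupta and Gupta (2003) implies that, for $v\ne0$ and $u>0$,

$$
\mathbb P(\|\Pi v\|\le u\|v\|)\le(eu^2n/k)^{k/2}.
$$

Call $x$ *isolated* if $\|\Pi(y-F(x))\|>2s$ for every $y\in\mathcal Y$ with $\|y-F(x)\|\ge1$. Condition on $\zeta$, and apply (6) to the shells $2^j\le\|y-F(x)\|<2^{j+1}$. This gives

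$$
\mathbb P(x\text{ is not isolated})\le\big(C\ell^{3/2}s^{1-\kappa}M^{3\kappa-1}\big)^k\sum_{j\ge0}2^{-4\kappa jk}.
$$

Take $s=c_2M^{1-\kappa}$. Then $s^{1-\kappa}M^{3\kappa-1}\le c_2^{1-\kappa}M^\kappa$, and $\ell^{3/2}M^\kappa\le C$. For small $c_2=c_2(\varepsilon)$, the probability is at most $(\varepsilon/3)^k$.

By Fubini's theorem, we can fix $\zeta$ and $\Pi$ so that the set $K'$ of typical isolated points has $P(K')\ge1-\varepsilon^k$.

**Step 4: the VAE.** Let $\mu=\omega\Pi F$, which is $1$-Lipschitz. Put $r'=2+(4B+8)^2$ and $m=\omega s/4$. Then $r'\le C$ and $m\ge cM^{1-\kappa}/\ell\ge cM$.

Suppose that $x,x'\in K'$ and $\|x-x'\|>r'$. Theorem 4 gives $\|f(\pi(x))-f(\pi(x'))\|\ge2B+4$, so $\|F(x)-F(x')\|\ge2$. Choose $y\in\mathcal Y$ within $s$ of $F(x')$. Then $\|y-F(x)\|\ge1$. Since $x$ is isolated,

$$
\|\mu(x)-\mu(x')\|\ge\omega(2s-s)=4m.\tag{7}
$$

Cover the closed $\frac32m$-neighbourhood of $\mu(K')$ by finitely many open balls of radius $2m$, centred at points $\mu(x_i)$ with $x_i\in K'$. Take smooth functions $\chi_i\ge0$, supported in these balls, that sum to one on the neighbourhood. Set $g=\sum_i\chi_ix_i$.

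Let $x\in K'$ and $\|z-\mu(x)\|\le\frac32m$. If $\chi_i(z)>0$, then $\|\mu(x_i)-\mu(x)\|<4m$, so $\|x_i-x\|\le r'$ by (7). Hence $\|g(z)-x\|\le r'$. Lemma 1, with slack $m/2$, now certifies margin $m$ at tolerance $r'$ on $K'$. ∎

### B.2 Proof of Theorem 3

Rescale so that $\varepsilon r=1$, and let $S$ be a maximal $1$-separated subset of $K$. It satisfies the hypothesis of Theorem 4 with $\gamma=1+2\dim_{1,1}(K)$. Choose $\kappa\le1/2$ with $(1-\kappa)(4r)^{-2\kappa}\ge1-\varepsilon$, and let $\mu$ be the resulting map.

If $y,y'\in S$ and $\|\mu(y)-\mu(y')\|\le2r$, then $\|y-y'\|\le(4r)^2$. Consequently $\|\mu(y)-\mu(y')\|\ge(1-\varepsilon)\|y-y'\|$.

For each latent point $z$, the map $\mu(y)\mapsto y$ is thus $(1-\varepsilon)^{-1}$-Lipschitz on $\mu(S)\cap B(z,r)$. Kirszbraun's theorem gives a point $g_0(z)$ with

$$
\|g_0(z)-y\|\le\frac{\|z-\mu(y)\|}{1-\varepsilon}\qquad\text{for all }y\in S\text{ with }\|z-\mu(y)\|\le r .
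$$

Let $(\chi_i)$ be a smooth, locally finite partition of unity subordinate to open unit balls with centres $z_i$. Set $g=\sum_i\chi_ig_0(z_i)$. Every $x\in K$ is within $1$ of $S$, so

$$
\|g(z)-x\|\le1+\frac{\|z-\mu(x)\|+2}{1-\varepsilon}\qquad\text{whenever }\|z-\mu(x)\|\le r-2 .
$$

The right side is at most $4$ at $z=\mu(x)$, and at most $r$ when $\|z-\mu(x)\|\le r-4$. Apply Lemma 1 with $s=1$ and $M=r-5$. ∎

### B.3 Proof of Corollary 1

Here constants may depend on everything except $r$.

An $r$-separated subset of $X$ of diameter $\rho>r$ has at most $C(\rho/r)^D$ points. Take $\varepsilon\le\delta$ and $k'=k/(1+\varepsilon)$, and put $M=c\,r^{\max(1,D/k')}$. For small $c$, we have $C(\rho/r)^D\le(\rho/M)^{k'}$ whenever $r<\rho\le\operatorname{diam}X$. Hence $\dim_{r,M}(X)\le k'$. Theorem 2 gives both lower bounds, because $\varepsilon$ can be taken arbitrarily small.

Conversely, suppose that margin $M$ is certified on $K\subset X$, where $P(K)\ge1-\delta$. A maximal $2r$-separated set $S\subset K$ has at least $cr^{-D}$ points. For small $r$, Theorem 1 gives $M\le Cr^{D/k}$. By (3) we also have $|S|\le CM^{-D}$, so $M\le Cr$. ∎

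## C The Embedding Theorem

From here on, $C$ denotes an absolute constant. The main step is the following lemma, which is proved in Appendix D.

**Lemma 2 (Slowly varying projections).** *Let $(S,\mathsf d)$ be a finite metric space and let $h\ge1$. For each $x\in S$, let $U_x$ be a finite set of unit vectors in a common Euclidean space. Assume that*

1. *$\sum_{y:\mathsf d(x,y)\le R}|U_y|\le(2R)^h$ for all $x\in S$ and $R\ge1$;*
2. *$|\langle u,u'\rangle|\le1/\mathsf d(x,y)$ for all $x\ne y$, $u\in U_x$ and $u'\in U_y$.*

*Then for every $N\ge8$ there are linear maps $W_x$ into $\mathbb R^N$ such that, for all $x\in S$ and $u\in U_x$,*

$$
\Big|\log\frac{\|W_xu\|^2}N\Big|\le C\Big(\sqrt{\frac hN}+\frac hN\Big),\tag{8}
$$

$$
\|(W_x-W_y)u\|\le C\sqrt{N+h}\;\mathsf d(x,y)\qquad\text{if }\mathsf d(x,y)\le1.\tag{9}
$$

We will use the lemma both for $h\ll N$ and for $h\gg N$.

### C.1 One Scale

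As in Bartal et al. (2011), we use the Gaussian transform $G_t(\rho)=t\sqrt{2-2e^{-\rho^2/2t^2}}$. It is increasing, and $G_t(\rho)\le\rho$. For $\rho\le t$ it satisfies $G_t(\rho)\ge\rho\sqrt{1-\rho^2/4t^2}$. In particular, $G_t(\rho)\ge\frac34\min(\rho,t)$.

**Lemma 3.** *Let $S$ be as in Theorem 4, let $t\ge4$ and $N\ge8$, and put*

$$
\Delta=C\Big(\sqrt{\frac{\gamma\log t}N}+\frac{\gamma\log t}N\Big).
$$

*There is a map $f_t:S\to\mathbb R^N$ with $\|f_t\|\le e^\Delta t$ such that, whenever $\rho=\|x-y\|\le t^2$,*

$$
e^{-\Delta}G_t(\rho)-Ce^\Delta t^{-2}\le\|f_t(x)-f_t(y)\|\le e^\Delta G_t(\rho)+Ce^\Delta t^{-2}.
$$

**Proof.** The Gaussian kernel is positive definite, so there are unit vectors $\phi(x)$ with $\langle\phi(x),\phi(y)\rangle=e^{-\|x-y\|^2/2t^2}$. Let $U_x$ consist of $\phi(x)$ and the normalizations of $\phi(x)-\phi(y)$ for $y\in S$ with $0<\|x-y\|\le t^2$. Put $\mathsf d(x,y)=\|x-y\|/t^5$.

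The sum in condition 1 is at most $(2Rt^5)^\gamma(2t^2)^\gamma$. Thus condition 1 holds with $h=C\gamma\log t$.

Each $u\in U_x$ is a combination of at most two vectors $\phi(y)$ with $\|y-x\|\le t^2$, with coefficients at most $2t$ in absolute value. If $u'\in U_{x'}$ and $\mathsf d=\mathsf d(x,x')\ge1$, it follows that

$$
|\langle u,u'\rangle|\le16t^2e^{-\mathsf d^2t^8/8}\le1/\mathsf d .
$$

For $\mathsf d<1$, condition 2 is trivial.

Apply Lemma 2 and set $f_t(x)=tN^{-1/2}W_x\phi(x)$. Then

$$
f_t(x)-f_t(y)=tN^{-1/2}\big[W_x(\phi(x)-\phi(y))+(W_x-W_y)\phi(y)\big].
$$

We have $t\|\phi(x)-\phi(y)\|=G_t(\rho)$ and $\mathsf d(x,y)\le t^{-3}$. The claims follow from (8) and (9). ∎

### C.2 Proof of Theorem 4

We add scales by residue classes, following Assouad (1983), and let the scales grow doubly exponentially, as in Krauthgamer and Lee (2007).

Put $\alpha=\kappa/5$, and choose an integer $m$ with $(1+\alpha)^m\ge3/\alpha$. Let $T$ be sufficiently large in terms of $\kappa$, and set $t_j=T^{(1+\alpha)^j}$ for $j\ge0$. In particular, we assume that $t_{j+1}^\alpha\ge2t_j^\alpha$. Write $\rho=\|x-y\|$.

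**Large distances.** Take $N_1=\lceil C\gamma/\alpha^2\rceil$, with $C$ so large that $\Delta\le\alpha\log t$ in Lemma 3 for every $t\ge4$. The maps $\tilde f_j=t_j^{-2\alpha}f_{t_j}:S\to\mathbb R^{N_1}$ then satisfy

$$
\|\tilde f_j\|\le t_j^{1-\alpha},\qquad\operatorname{Lip}(\tilde f_j)\le2t_j^{-\alpha},\qquad\|\tilde f_j(x)-\tilde f_j(y)\|\ge\tfrac12t_j^{1-3\alpha}\ \text{ if }t_j\le\rho\le t_j^2 .
$$

For $\rho>t_j^2$, the Lipschitz bound follows from the first inequality.

For $0\le i<m$, let $F_i$ be the sum of the $\tilde f_j$ with $j\equiv i\pmod m$ and $t_j\le\operatorname{diam}S$. Let $F=(F_0,\dots,F_{m-1})$. Then $\operatorname{Lip}(F)\le4T^{-\alpha}$.

Suppose that $t_j\le\rho<t_{j+1}$, and consider the block containing $\tilde f_j$. Its earlier terms, if there are any, change by at most $4t_{j-m}\le4t_j^{\alpha/3}$ in total between $x$ and $y$. Its later terms change by at most $4t_{j+m}^{-\alpha}t_j^2\le4$. Therefore

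$$
\|F(x)-F(y)\|\ge\tfrac12t_j^{1-3\alpha}-4t_j^{\alpha/3}-4\ge t_j^{1-4\alpha}\ge\rho^{1-\kappa}.
$$

**Small distances.** Apply Lemma 3 with $t=T^2$ and $N_0\le C_\kappa\gamma$ coordinates, chosen so that $e^\Delta\le1+\kappa/10$. For large $T$, the map $f_t$ is $(1+\kappa/5)$-Lipschitz on $S$, and $\|f_t(x)-f_t(y)\|\ge(1-\kappa/5)\rho$ for $1<\rho\le T$.

The map $(f_t,F)/(1+\kappa/2)$ is $1$-Lipschitz on $S$ and satisfies the required lower bound. It has $N_0+mN_1\le C_\kappa\gamma$ coordinates. Kirszbraun's theorem extends it to $\mathbb R^d$. ∎

## D Slowly Varying Projections

We now prove Lemma 2. The proof borrows three ideas: local resampling (Moser and Tardos, 2010), hierarchies of isolated defects (Gács, 1986), and counting along binary trees of separated sites (Sznitman, 2012).

We use the following case of Theorem 1(i) of Chen et al. (2015). Let $\xi_1,\dots,\xi_m$ be standard normal vectors in $\mathbb R^N$ that are jointly Gaussian, with joint covariance at most $2I$. Then, for nonnegative measurable $F_i$,

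$$
\mathbb E\prod_iF_i(\xi_i)\le\prod_i\big(\mathbb EF_i(\xi_i)^2\big)^{1/2}.\tag{10}
$$

### D.1 A Potential

Put $\lambda=\min(1/4,\sqrt{h/N})$, $p=\lambda N$ and $A=e^{4h}$. For $v\in\mathbb R^N$, write $Y=\|v\|^2/N$ and define

$$
\Psi_+(v)=e^{p(Y-1)},\qquad\Psi_-(v)=Y^{-p},\qquad\psi=(\Psi_++\Psi_-)^{1/2}\ge1 .
$$

For $\theta\in[0,\pi/2]$, put $c=\cos\theta$, $s=\sin\theta$, $q=1-2\lambda s^2$ and $a=a(\theta)=c^2/q$. The function $a$ takes values in $[0,1]$, is $2$-Lipschitz, and vanishes at $\pi/2$.

We claim that, for $v\ne0$ and a standard normal vector $\xi$,

$$
\big(\mathbb E\,\psi(cv+s\xi)^2\big)^{1/2}\le\psi(v)^aA^{1-a}.\tag{11}
$$

Note first that $1-a=(1-2\lambda)s^2/q$. Hence

$$
\log\frac1q\le\frac{1}{q}-1=\frac{2\lambda(1-a)}{1-2\lambda}\le4\lambda(1-a).
$$

A Gaussian integral now gives

$$
\mathbb E\,\Psi_+(cv+s\xi)=\Psi_+(v)^ae^{-(1-a)p}q^{-N/2}\le\Psi_+(v)^ae^{4\lambda p(1-a)} .
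$$

For $\Psi_-$, let $b=N-2p-2>0$, and let $X_\tau$ be Brownian motion started at $cv$. For $\iota>0$ and $0\le\tau\le s^2$, put $w_\tau=\|X_\tau\|^2+b(s^2-\tau)+\iota$. By Itô's formula, the drift of $w_\tau^{-p}$ is

$$
p(b-N)w_\tau^{-p-1}+2p(p+1)\|X_\tau\|^2w_\tau^{-p-2}\le0 .
$$

So $w_\tau^{-p}$ is a bounded supermartingale. Let $\iota\downarrow0$ and put $b'=b/(N-2p)\ge1-4/N$. Using the weighted AM–GM inequality and $-p\log b'\le2$, we obtain

$$
\begin{aligned}
\mathbb E\,\Psi_-(cv+s\xi)&\le(c^2Y+s^2b/N)^{-p}\\
&=q^{-p}\big(aY+(1-a)b'\big)^{-p}\le\Psi_-(v)^ae^{(4\lambda p+2)(1-a)} .
\end{aligned}
$$

Finally, $\Psi_+^a+\Psi_-^a\le2^{1-a}\psi^{2a}$ and $\lambda p\le h$. This proves (11).

### D.2 Trees of Constraints

A *constraint* is a pair $e=(x,u)$ with $u\in U_x$. It is located at $x$, and distances between constraints are distances between their locations. Given a family $W=(W_x)$, write $\psi_e=\psi(W_xu)$.

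Set $R_0=1$ and $R_{n+1}=100\cdot2^nR_n$. We define lists $\mathcal T_n(e)$ of sets of constraints, called trees, counted with multiplicity. The list $\mathcal T_0(e)$ contains only $\{e\}$. The list $\mathcal T_{n+1}(e)$ consists of $\mathcal T_n(e)$ together with all unions $\tau\cup\tau'$ for which

$$
\tau\in\mathcal T_n(e),\qquad\tau'\in\mathcal T_n(e'),\qquad4R_n\le\mathsf d(e,e')\le R_{n+1}/2 .
$$

By induction, a tree in $\mathcal T_n(e)$ has at most $2^n$ elements, all within $R_n$ of $e$. The two parts of a union are therefore at least $2R_n$ apart.

By condition 2, the absolute off-diagonal entries in any row of a tree's Gram matrix sum to at most $\sum_j2^j/(2R_j)\le1$. Every such Gram matrix is therefore at most $2I$.

Let $H_n=\max_e|\mathcal T_n(e)|$. Condition 1 gives $H_{n+1}\le(2R_{n+1})^hH_n^2$. Since $\log R_n=O(n^2)$, there is an absolute constant $C_0$ with $H_nA^{2^n}\le e^{C_02^nh}$.

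Define $Z_n(e)=\sum_{\tau\in\mathcal T_n(e)}\prod_{l\in\tau}\psi_l$. Then $Z_0(e)=\psi_e$, and

$$
Z_{n+1}(e)=Z_n(e)\Big(1+\sum_{e':\,4R_n\le\mathsf d(e,e')\le R_{n+1}/2}Z_n(e')\Big).\tag{12}
$$

Define thresholds $Q_n$ by

$$
\log Q_n=2^nh\Big(C_0+\sum_{j\ge n}2^{-j}\big(4+\log(2R_{j+1})\big)\Big).
$$

They tend to infinity and satisfy

$$
H_nA^{2^n}\le\sqrt{Q_{n+1}},\qquad Q_n=A(2R_{n+1})^h\sqrt{Q_{n+1}},\qquad\log Q_n\le C2^nh .\tag{13}
$$

Call $W$ *$n$-good* if $Z_n(e)\le Q_n$ for every constraint $e$.

### D.3 One Round of Repair

Suppose that $W$ is $(n+1)$-good. We construct an $n$-good family $W'$. Write $R=R_{n+1}$, so that $R_n\le R/100$.

Call $e$ *bad* if $Z_n(e)>\sqrt{Q_{n+1}}$. If there are no bad constraints, take $W'=W$. Otherwise, choose a maximal set $O=\{o_i\}$ of bad constraints at pairwise distances at least $4R_n$. Every bad constraint lies within $4R_n$ of $O$.

By (12), two bad constraints cannot be at a distance in $[4R_n,R/2]$. So the elements of $O$ are more than $R/2$ apart, and the regions $\Omega_i=\{x:\mathsf d(x,o_i)\le R/4\}$ are disjoint. Set

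$$
\theta(x)=\frac\pi2\min\Big\{1,\big(2-10\,\mathsf d(x,O)/R\big)_+\Big\}.
$$

This function equals $\pi/2$ within $R/10$ of $O$, vanishes beyond $R/5$, and is $(16/R)$-Lipschitz. For matrices $G_i$ with independent standard normal entries, put

$$
W'_x=\cos\theta(x)\,W_x+\sin\theta(x)\,G_i\qquad(x\in\Omega_i),
$$

and $W'_x=W_x$ elsewhere. Let $Z'_n$ denote the sums for $W'$.

If $e$ lies outside all the regions, then $\theta$ vanishes within $R_n$ of $e$, and $e$ is not bad. Hence $Z_n'(e)=Z_n(e)\le Q_n$.

Now let $e$ lie in $\Omega_i$. Points within $R_n$ of $e$ are more than $R/5$ from every other $o_j$. Thus $Z'_n(e)$ depends only on $G_i$.

Let $\bar a$ be the maximum of $a(\theta(x))$ over the points $x$ within $R_n$ of $e$. On this ball, $a(\theta(x))$ varies by at most $64R_n/R\le2^{-n}$. Write $a_l$ for its value at the location of $l$. The Gram bound allows us to apply (10). Together with (11), this gives, for each $\tau\in\mathcal T_n(e)$,

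$$
\mathbb E\prod_{l\in\tau}\psi'_l\le\prod_{l\in\tau}\psi_l^{a_l}A^{1-a_l}\le A\Big(\prod_{l\in\tau}\psi_l\Big)^{\bar a}\big(A^{2^n}\big)^{1-\bar a}.
$$

Summing over trees and applying Hölder's inequality, we get

$$
\mathbb EZ'_n(e)\le A\,Z_n(e)^{\bar a}\big(H_nA^{2^n}\big)^{1-\bar a}\le A\sqrt{Q_{n+1}} .
$$

If $e$ is not bad, the last step follows directly from (13). If $e$ is bad, its ball of radius $R_n$ lies within $5R_n\le R/10$ of $O$. Then $\bar a=0$, and (13) applies again.

Taking $\theta=\pi/2$ in (11) also gives $\mathbb E\psi(G_iu)\le A$. The region $\Omega_i$ contains at most $R^h$ constraints, so

$$
\mathbb E\sum_{e=(x,u),\ x\in\Omega_i}\big(Z'_n(e)+\psi(G_iu)\big)\le2R^hA\sqrt{Q_{n+1}}\le Q_n .
$$

For each $i$, fix a value of $G_i$ for which this sum is at most $Q_n$. Then $W'$ is $n$-good, and $\psi(G_iu)\le Q_n$ for every constraint $(x,u)$ in $\Omega_i$.

It remains to bound the variation added in this round. Let $u\in U_x$ and $\mathsf d(x,y)\le1$. If $\theta(x)=\theta(y)=0$, nothing changes. Otherwise $x$ and $y$ lie in a common region $\Omega_i$, and

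$$
\begin{aligned}
(W'_x-W'_y)u={}&\cos\theta(y)\,(W_x-W_y)u\\
&+\big(\cos\theta(x)-\cos\theta(y)\big)W_xu+\big(\sin\theta(x)-\sin\theta(y)\big)G_iu .
\end{aligned}
$$

We have $\psi(W_xu)\le Z_{n+1}(x,u)\le Q_{n+1}$ and $\psi(G_iu)\le Q_n$. By (13) and the definition of $\Psi_+$, both vectors have squared norm at most $N+C2^nh/\lambda\le C2^n(N+h)$. Therefore

$$
\|(W'_x-W'_y)u\|\le\|(W_x-W_y)u\|+\frac{C2^{n/2}}{R_{n+1}}\sqrt{N+h}\;\mathsf d(x,y).\tag{14}
$$

### D.4 Completing the Proof

Start with all $W_x$ equal to one linear map that annihilates none of the finitely many vectors. By (12), $Z_n$ stops changing once $4R_n$ exceeds the diameter of $S$. Since $Q_n\to\infty$, this family is $n$-good for some $n$. Repeated repair produces a $0$-good family.

For this family, $\psi(W_xu)\le Q_0\le e^{Ch}$. With $Y=\|W_xu\|^2/N$, it follows that

$$
|\log Y|\le\max(Y-1,-\log Y)\le\frac{Ch}{p}\le C\Big(\sqrt{\frac hN}+\frac hN\Big),
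$$

which is (8). The initial family is constant in $x$, and $\sum_n2^{n/2}/R_{n+1}$ converges. Summing (14) over the rounds therefore gives (9). ∎
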